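# On the Speed Limit of Interrupted Negotiation in Distributed Model Predictive Consensus

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider agents that run local predictive controllers while negotiating a common target, with $K$ communication rounds per sample on a graph of diameter $D$. We ask how closely a negotiation based on present and past local costs can follow the optimal consensus point without destabilizing the closed loop. For agents with smooth, strongly convex value functions, the answer depends on a dynamic condition number $\chi$. On paths, rings and square grids, with a scalar target and $K$ at most a small fixed fraction of $D$, the least tracking lag compatible with convergence of all such teams is $\Theta(D\sqrt\chi/K)$ samples. This exceeds what communication alone requires by the factor $\sqrt\chi$. The lower bound covers all deterministic schemes, with unlimited messages, and uses time-varying linear agents. The upper bound is attained by an algorithm that solves one local problem per sample. For linear schemes we also construct time-invariant destabilizing agents. In particular, the warm-started cyclic incremental method, with any fixed number of cycles, destabilizes some team of three.

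## I. Introduction

Distributed model predictive control (DMPC) is commonly implemented by taking a convergent distributed optimization method and interrupting it at every sampling instant. Optimal consensus is a basic instance: agents negotiate the common output value that is cheapest for the team [2], and start moving before they agree. Keviczky and Johansson [1] studied this loop. Their convergence argument requires the implemented targets to approach the optimal one and the total cost to decrease. They secure both by letting the number of iterations per sample grow without bound. We show that under a bounded budget, accuracy and stability conflict, and we determine the order of the trade-off.

Later work has supplied sufficient conditions. Stability can be enforced by a stopping test [3], or by a number of iterations or a sampling rate that is large enough for the given plant [4]–[6]. Cooperative iterations can be stopped at any time if they use plantwide information [7]. Penalizing disagreement gives convergence with one sequential pass per sample [8], but does not solve the optimal consensus problem. The recent scheme [9] does solve it, and leaves early termination open. These results do not say which negotiations are impossible.

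We measure a negotiation by its *lag*, the gain from the drift of the local costs to the error in the consensus point. Our results are as follows.

- An algorithm with lag $O(\lceil D/K\rceil\sqrt\chi)$ brings every team with dynamic condition number $\chi$ to consensus, even for $K=1$. No separation of time scales is needed. Constrained agents are covered through artificial references (Theorem 1).
- If two constant fractions of the agents are more than $K\ell$ hops apart, no deterministic negotiation with this stability property has a lag of smaller order than $\ell\sqrt\chi$. On any graph with $K<D$, every negotiation that tracks the optimum at some uniform rate destabilizes a time-varying team with sufficiently large $\chi$ (Theorem 2 and Corollary 1).
- For linear negotiations, time-invariant agents give the same dependence on $\ell$ and large $\chi$, with a constant depending on the team size. Symmetric linear methods that track the optimum fail for some team at every $K$, unless the agents agree exactly at every sample (Theorem 3).

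The negative results concern schemes that do not use a plant model to forecast their future local costs.

Products of a delay and the square root of a condition number are familiar in distributed and delayed optimization [10]–[12]. The lower bounds there come from limited oracle access to ill-conditioned functions. Ours holds for scalar quadratics of equal curvature, which may be transmitted in full, and comes from closed-loop stability.

Several ideas are borrowed. The energy viewpoint follows delayed and sampled teleoperation [13], [14]. Time-varying destabilizing systems are classical in robust control [15], and our construction resembles latency arbitrage [16]. We also use inverse optimal control [17] and the half-plane property of polynomials [18].

Section II sets up the problem and Section III describes the algorithm. Section IV contains the upper and lower bounds. Section V treats the incremental method of [1], and Section VI concludes.

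## II. Problem Formulation

There are $N>1$ agents

$$x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad y^i_t=C^ix^i_t\in\mathbb R^p. \tag{1}$$

Each has an equilibrium $(x^i_e(\theta),u^i_e(\theta))$ with output $\theta$, linear in $\theta$, and the stage cost

$$V^i=|x^i-x^i_e(\theta)|^2_{Q^i}+|u^i-u^i_e(\theta)|^2_{R^i}. \tag{2}$$

The matrices $A^i,B^i,Q^i,R^i$ may vary with time, provided they are bounded and the weights are uniformly positive definite.

Let $q^i_t(\theta)$ be the optimal value of the local finite-horizon problem from state $x^i_t$ with target $\theta$. The problem has either a terminal equality constraint, as in [1], or a stabilizing terminal cost. At time $t$ the agent selects a target $\theta^i_t$, applies the first optimal input and incurs the stage cost $V^i_t$. The usual shifting argument [19] gives

$$q^i_{t+1}(\theta^i_t)\le q^i_t(\theta^i_t)-V^i_t. \tag{3}$$

*Assumption 1:* There are constants $0<\mu\le\Lambda$ such that, for every agent and every sequence of targets,

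(A1) $q^i_t:\mathbb R^p\to[0,\infty)$ is $\mu$-strongly convex and has a $\Lambda$-Lipschitz gradient;

(A2) $|\nabla q^i_{t+1}(\theta^i_t)-\nabla q^i_t(\theta^i_t)|^2\le2\Lambda\,\big(q^i_t(\theta^i_t)-q^i_{t+1}(\theta^i_t)\big)$.

We denote this class of teams by $\mathcal A(\mu,\Lambda)$ and call $\chi=\Lambda/\mu$ the *dynamic condition number*. Condition (A2) limits how much an agent's gradient can change per unit of cost that it dissipates. Lightly damped agents can have large $\chi$ even if every $q^i_t$ is perfectly conditioned.

*Remark 1:* An unconstrained time-invariant agent whose local problem is always feasible satisfies Assumption 1 for some $\mu,\Lambda$. Indeed, both sides of (A2) are quadratic forms in $x-x_e(\theta)$, and the right side is positive definite.

Agents with convex constraints enter the class through an artificial reference [20]. If $q^\circ(x,\vartheta)$ is the constrained value function, put

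$$q^i_t(\theta)=\min_{\vartheta\in\Theta}\ q^\circ(x^i_t,\vartheta)+\tfrac\Lambda2|\theta-\vartheta|^2, \tag{4}$$

and evaluate $V^i_t$ at the minimizer $\vartheta$. This is the Moreau envelope of a strongly convex function, so (A1) holds for some $\mu$, and the gradient is $\Lambda(\theta-\vartheta)$. Re-optimizing from $\vartheta$ to $\vartheta^+$ at the next state gains at least $\frac\Lambda2|\vartheta-\vartheta^+|^2$ in addition to $V^i_t$. This gives (3) and (A2). Feasibility does not depend on $\theta$, so it is preserved by every negotiation.

When (4) is used, we assume that all agents use it, are initially feasible, and share the closed convex set $\Theta$. We also make the standard assumption that $q^\circ(x,\vartheta)=O(|x-x_e(\vartheta)|^2)$ near $x_e(\vartheta)$, uniformly in time and in $\vartheta\in\Theta$.

For tuples $z=(z^1,\dots,z^N)$ we write $\bar z$ for the mean, $\langle z,z'\rangle=\frac1N\sum_iz^i\cdot z'^i$ and $\|z\|^2=\langle z,z\rangle$. A single vector is identified with a constant tuple. We set $q_t(\theta)=\frac1N\sum_iq^i_t(\theta^i)$, so that $\nabla q_t$ is the tuple of local gradients. The optimal consensus point $\theta^*_t$ minimizes $q_t$ over constant tuples. Finally, $\Delta z_t=z_t-z_{t-1}$, and $c,C$ denote positive absolute constants.

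*Definition 1:* The agents communicate over a connected undirected graph of diameter $D$. In sample $t$, agent $i$ learns the function $q^i_t$, exchanges $K\ge1$ rounds of messages with its neighbors, and selects $\theta^i_t$. A *negotiation scheme* is any deterministic rule for doing so. It may depend on the graph and on $\mu,\Lambda$. Memory, computation and message sizes are unrestricted.

Taking the origin as the common initial guess, define the drift of the costs by

$$\omega_0=\frac{\|\nabla q_0(0)\|}{\mu},\qquad \omega_t=\frac1\mu\Big\|\Big(\sup_\theta|\nabla q^i_t(\theta)-\nabla q^i_{t-1}(\theta)|\Big)_i\Big\|\quad(t\ge1). \tag{5}$$

*Definition 2:* A scheme is *exact* if there is a nonincreasing sequence $\beta_k\to0$ such that

$$\|\theta_t-\theta^*_t\|\le\sum_{s=0}^t\beta_{t-s}\,\omega_s \tag{6}$$

for all sequences of costs that satisfy (A1) and have finite drifts. Its *lag* is $\tau=\sum_k\beta_k$.

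Thus an exact scheme solves the optimal consensus problem once the costs stop changing. Input-to-state bounds of this kind underlie the analyses in [4], [5]. Our lower bounds use (6) only for $p=1$ and costs

$$q^i_t(\theta)=\tfrac\mu2(\theta-a^i_t)^2+\text{a term independent of }\theta. \tag{7}$$

For these, $\theta^*_t=\bar a_t$ and $\omega_t=\|\Delta a_t\|$, with $a_{-1}=0$.

*Problem 1:* Call a scheme *stabilizing* if $y^i_t-y^j_t\to0$ for all $i,j$ and every team in $\mathcal A(\mu,\Lambda)$. Find the infimum $\tau^*$ of the lags of exact stabilizing schemes.

If $K\ge D$, flooding the costs gives $\theta^i_t=\theta^*_t$, and (3) implies consensus as in [1, Theorem 1]. Hence $\tau^*=0$. If $K<D$, flooding and using the delayed optimum gives lag at most $\lceil D/K\rceil$, but this need not be stabilizing.

## III. Negotiation and Receding Horizon Implementation Scheme

Let $g^i_t=\nabla q^i_t(\theta^i_t)$, which is a by-product of the local problem being implemented. An average can be collected and broadcast on a breadth-first spanning tree in $2D$ rounds, and successive averages can be pipelined. All agents therefore know $\bar g_{t-d}$ at time $t$, where $d=\lceil2D/K\rceil$. Set

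$$\varepsilon=\frac1{96\Lambda},\qquad\alpha=\frac{\varepsilon}{2d^2},\qquad\gamma=\sqrt{\alpha\mu},\qquad s_k=\sum_{j=0}^k(1-\gamma)^j. \tag{8}$$

Every agent runs, $d$ samples late, the momentum recursion

$$v_t=(1-\gamma)v_{t-1}-\alpha\bar g_t,\qquad\xi_t=\xi_{t-1}+v_t, \tag{9}$$

and selects

$$\theta^i_t=\xi_{t-d}+(s_d-1)v_{t-d}+\frac\varepsilon d\sum_{k=1}^{d-1}\big(g^i_{t-1}-g^i_{t-k}\big). \tag{10}$$

---

**Algorithm 1**: Delay-compensated DMPC consensus (agent $i$)

**1** Initialize $g^i_t,v_t,\xi_t\leftarrow0$ for $t<0$;

**2** **for** $t=0,1,\dots$ **do**

**3** &emsp; Run $K$ rounds of pipelined averaging and obtain $\bar g_{t-d}$;

**4** &emsp; Compute $v_{t-d},\xi_{t-d}$ from (9) and $\theta^i_t$ from (10);

**5** &emsp; Solve the local problem with target $\theta^i_t$ and apply its first input;

**6** &emsp; Store $g^i_t$ and submit it for averaging;

**7** **end**

---

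*Remark 2:* The first two terms of (10) extrapolate (9) across the delay. The last term moves the agent *up* the recent change in its own gradient. It absorbs the energy created by the extrapolation error. It also vanishes for constant gradients, so it causes no bias.

Iterating (9) over $d$ steps gives

$$\theta_t=\xi_t+n_t,\qquad n_t=\alpha\sum_{k=0}^{d-1}s_k\bar g_{t-k}+\frac\varepsilon d\sum_{k=1}^{d-1}(g_{t-1}-g_{t-k}). \tag{11}$$

## IV. Stability Analysis

### A. An Exact Stabilizing Negotiation

*Theorem 1:* Let Assumption 1 hold and put $J_t=q_t(\theta_t)$. For every $p$, every connected graph and every $K\ge1$, Algorithm 1 has the following properties.

(i) It is stabilizing, with $J_t\le1.1\,J_0$ for all $t$ and $\sum_t\bar V_t\le2.1\,J_0$.

(ii) It is exact with $\beta_k=Ce^{-ck/(d\sqrt\chi)}$. In particular, $\tau\le Cd\sqrt\chi$.

Scaling all costs does not change the targets, so we take $\Lambda=1/3$. Then $\varepsilon=1/32$ and $\gamma\le1/(8d)$. Smooth convexity [21] and nonnegativity give $\frac32\|\nabla q_t\|^2\le q_t$ and

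$$q_t(\theta')-q_t(\theta)\le\langle\nabla q_t(\theta'),\theta'-\theta\rangle-\tfrac32\|\nabla q_t(\theta')-\nabla q_t(\theta)\|^2. \tag{12}$$

With $\varepsilon'=\varepsilon(d-1)/d$, define

$$H_t^2=\|g_t\|^2+\|g_{t-1}\|^2+\frac1d\sum_{k=1}^{d-1}\|g_{t-k}\|^2,$$

$$S_t=\frac\varepsilon{2d}\sum_{k=1}^{d-1}\|g_{t-k}\|^2-\frac\alpha2\sum_{k=0}^{d-1}s_k|\bar g_{t-k}|^2-\frac{\varepsilon'}2\|g_{t-1}\|^2+2\varepsilon\|\Delta g_t\|^2 .$$

*Lemma 1:* For any sequence of tuples $g_t$, we have $\|n_t\|\le H_t/16$, $|S_t|\le CH_t^2$, and

$$S_t\ge\tfrac\varepsilon4H_t^2-\tfrac{5\varepsilon}2\|g_t\|^2,\qquad\langle g_t,\Delta n_t\rangle+\Delta S_t\le\tfrac14\|\Delta g_t\|^2. \tag{13}$$

*Proof:* For $k<d$ we have $\alpha s_k\le\varepsilon/(2d)$. The Cauchy–Schwarz inequality then gives $\|n_t\|\le\varepsilon(\frac14+1+\frac94)^{1/2}H_t\le H_t/16$. The bound on $|S_t|$ is immediate. The lower bound on $S_t$ follows from $2\|\Delta g_t\|^2\ge\|g_{t-1}\|^2-2\|g_t\|^2$.

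For the last inequality, write

$$\Delta n_t=\alpha\sum_{k=0}^{d-1}(1-\gamma)^k(\bar g_{t-k}-\bar g_{t-d})+\varepsilon'(g_{t-1}-g_{t-2})-\frac\varepsilon d(g_{t-1}-g_{t-d}).$$

To each difference apply the identity $2\langle z,z'-z''\rangle=\|z-z''\|^2-\|z-z'\|^2+\|z'\|^2-\|z''\|^2$, with $z=\bar g_t$ in the sum and $z=g_t$ elsewhere. The terms $\|z'\|^2-\|z''\|^2$ cancel the increments of the first three terms of $S_t$. Since $\|g_t-g_{t-2}\|^2\le2\|\Delta g_t\|^2+2\|\Delta g_{t-1}\|^2$, what remains is at most

$$\Big(\frac{\alpha d}2-\frac\varepsilon{2d}\Big)\|g_t-g_{t-d}\|^2+\frac{5\varepsilon}2\|\Delta g_t\|^2+(\varepsilon'-2\varepsilon)\|\Delta g_{t-1}\|^2 .$$

The first and last coefficients are negative. $\square$

*Proof of Theorem 1(i):* Let $g^\circ=\nabla q_t(\theta_{t-1})$. Apply (12) to $\theta_{t-1},\theta_t$. Bound half of $q_t(\theta_{t-1})-q_{t-1}(\theta_{t-1})$ by (3) and the other half by (A2). Since

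$$\tfrac32\|g_t-g^\circ\|^2+\tfrac34\|g^\circ-g_{t-1}\|^2\ge\tfrac12\|\Delta g_t\|^2, \tag{14}$$

we obtain $\Delta J_t\le\langle g_t,\Delta\theta_t\rangle-\frac12\|\Delta g_t\|^2-\frac12\bar V_{t-1}$. Recursion (9) gives

$$\langle\bar g_t,v_t\rangle+\frac{1-\gamma}{2\alpha}\Delta|v_t|^2\le-\frac\gamma\alpha|v_t|^2. \tag{15}$$

Put $W_t=J_t+S_t+\frac{1-\gamma}{2\alpha}|v_t|^2$. By (11), (13) and (15),

$$\Delta W_t\le-\tfrac12\bar V_{t-1}-\tfrac14\|\Delta g_t\|^2\qquad(t\ge1).$$

From $\|g_t\|^2\le\frac23J_t$ we get $W_t\ge\frac{91}{96}J_t$ and $W_0\le J_0+2\varepsilon\|g_0\|^2\le\frac{25}{24}J_0$. This proves both cost bounds. Moreover $\Delta g_t\to0$, so $\theta^i_t-\theta^j_t\to0$ by (10). If the targets are imposed directly, $V^i_t\to0$ gives $y^i_t-\theta^i_t\to0$, and consensus follows.

If (4) is used, then $x_t-x_e(\vartheta_t)\to0$ for each agent. Let $e_t=\mathcal P_\Theta\theta_t-\vartheta_t$, where $\mathcal P_\Theta$ is the projection on $\Theta$. This sequence is bounded because $g_t$ is. For small fixed $s>0$, the candidate $\vartheta_t+se_t$ lowers the second term of (4) by at least $\frac12\Lambda s|e_t|^2$. For large $t$, its first term is $O(s^2|e_t|^2)+o(1)$. Optimality of $\vartheta_t$ therefore forces $e_t\to0$. Since $\mathcal P_\Theta$ is nonexpansive, consensus follows again. $\square$

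*Proof of Theorem 1(ii):* Fix $t$ and put $g^*_t=\nabla q_t(\theta^*_t)$, which has mean zero. Define

$$f_t(\theta)=q_t(\theta)-q_t(\theta^*_t)-\langle g^*_t,\theta-\theta^*_t\rangle .$$

Let $\tilde g_s=g_s-g^*_t$, and form $\tilde H_s,\tilde S_s$ from $\tilde g$. Replacing $g$ by $\tilde g$ changes neither $\bar g_s$ nor $n_s$, so Lemma 1 applies with the same $n_s$. With $\gamma'=\gamma/(1-\gamma)$, set

$$\zeta_s=\xi_s+\frac{v_s}{\gamma'}-\theta^*_t,\qquad Y_s=\|\tilde g_s\|^2+\frac1d\sum_{k=1}^{d-1}\sum_{j=0}^{k-1}\|\tilde g_{s-j}\|^2,$$

$$U_{s|t}=f_t(\theta_s)+\tilde S_s+\frac{1-\gamma}{4\alpha}|v_s|^2+\frac{\gamma\gamma'}{4\alpha}|\zeta_s|^2+\frac{\gamma'}4Y_s,\qquad U_t=U_{t|t}.$$

*Size of $U_t$.* We have $f_t(\theta_t)\ge\frac32\|\tilde g_t\|^2$, $f_t(\theta_t)\ge\frac\mu2\|\theta_t-\theta^*_t\|^2$ and $Y_t\le2d\tilde H_t^2$. Since $\gamma^2=\alpha\mu$, (11) gives $\mu|\zeta_t|^2\le6f_t(\theta_t)+\tilde H_t^2+3|v_t|^2/\alpha$. Together with Lemma 1, these bounds show that

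$$c\,(X_t+\mu|\zeta_t|^2)\le U_t\le CX_t,\qquad X_t:=f_t(\theta_t)+\tilde H_t^2+|v_t|^2/\alpha. \tag{16}$$

*Contraction.* Let $t\ge1$. From (12), (14) and $\|g^\circ-g_{t-1}\|\le\mu\omega_t$,

$$f_t(\theta_t)-f_t(\theta_{t-1})\le\langle\tilde g_t,v_t+\Delta n_t\rangle-\tfrac12\|\Delta g_t\|^2+\mu^2\omega_t^2 .$$

Since $\Delta\zeta_t=-\alpha\bar g_t/\gamma$,

$$\frac{\gamma\gamma'}{4\alpha}\Delta|\zeta_t|^2\le-\tfrac12\langle\bar g_t,v_t\rangle-\tfrac{\gamma'}2\langle\bar g_t,\xi_t-\theta^*_t\rangle .$$

By (11), (12) and Lemma 1,

$$\langle\bar g_t,\xi_t-\theta^*_t\rangle=\langle\tilde g_t,\theta_t-\theta^*_t-n_t\rangle\ge f_t(\theta_t)+\tfrac32\|\tilde g_t\|^2-\tfrac1{16}\tilde H_t^2 .$$

Also $\Delta Y_t\le3\|\tilde g_t\|^2-\tilde H_t^2$. Combining these with (13) and half of (15) yields

$$U_t-U_{t-1|t}\le-\tfrac\gamma5X_t+\mu^2\omega_t^2. \tag{17}$$

*Change of reference.* The mean of $\nabla q_{t-1}(\theta^*_t)$ has norm at most $\mu\omega_t$. Strong convexity gives $|\Delta\theta^*_t|\le\omega_t$, and cocoercivity gives $\|\nabla q_{t-1}(\theta^*_t)-g^*_{t-1}\|^2\le\mu\omega_t^2/3$. Hence $\|\Delta g^*_t\|\le2\sqrt\mu\,\omega_t$. Because $\Delta g^*_t$ has mean zero and $q_{t-1}(\theta^*_{t-1})\le q_{t-1}(\theta^*_t)$,

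$$f_t(\theta_{t-1})-f_{t-1}(\theta_{t-1})\le\mu\omega_t\|\theta_{t-1}-\theta^*_t\|+\|\Delta g^*_t\|\,\|n_{t-1}\|.$$

The other terms of $U_{t-1|t}$ that depend on the reference are quadratic forms bounded by $C(\tilde H^2+\mu|\zeta|^2)$. Their arguments move by at most $C\sqrt\mu\,\omega_t$ in the corresponding norm. Using (16) at time $t-1$, we find $U_{t-1|t}\le(\sqrt{U_{t-1}}+C\sqrt\mu\,\omega_t)^2$. With (16) and (17), this gives

$$\sqrt{(1+c\gamma)U_t}\le\sqrt{U_{t-1}}+C\sqrt\mu\,\omega_t. \tag{18}$$

At $t=0$ we have $\theta_0=0$, $f_0(0)\le\mu\omega_0^2/2$, $\|g^*_0\|\le\|g_0\|+\|\tilde g_0\|\le C\sqrt\mu\,\omega_0$ and $|v_0|\le\alpha\mu\omega_0$. Thus $U_0\le C\mu\omega_0^2$. Iterating (18) and using $\mu\|\theta_t-\theta^*_t\|^2\le CU_t$ proves (6), because $\gamma=1/(d\sqrt{192\chi})$. $\square$

### B. Arbitrary Negotiations

From here on $p=1$. We first construct agents whose preferred target $a$ can be moved by drawing on a second state $b$. Let $e_1=(1,0)^{\mathsf T}$.

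*Lemma 2:* Let $0\le\delta<1$, and let $F_t$ be real $2\times2$ matrices of norm at most $r<1$. There is an unconstrained single-input agent with state $x=(a,b)$, output $a$ and a terminal cost, whose value function and closed loop are

$$q(x,\theta)=\frac\mu2\Big[(\theta-a)^2+\frac{b^2}{1-\delta}\Big],\qquad x^+-\vartheta e_1=F_t(x-\vartheta e_1), \tag{19}$$

where $\vartheta=(1-\delta)\theta+\delta a$. If $\delta>0$, the agent satisfies Assumption 1 with $\chi=1/\delta$. If $F_t$ is constant, it is time-invariant.

*Proof:* Put $e=x-\vartheta e_1$. Expanding the squares in (19) gives

$$\frac{2(1-\delta)}\mu\big[q(x,\theta)-q(x^+,\theta)\big]=|e|^2-|F_te|^2+\delta(a^+-a)^2. \tag{20}$$

The gradient changes by $\mu|a^+-a|$, so (A2) holds with $\Lambda=\mu/\delta$.

It remains to realize (19) by optimal control. In the coordinates $z=(a-\theta,\,b/\sqrt{1-\delta})$ we have $q=\mu|z|^2/2$. For fixed $\theta$ the loop is $z^+=\hat Fz$, and (20) shows that $\hat F$ has norm at most $\hat r$, where $1-\hat r^2=(1-r^2)(1-\delta)$. Define

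$$\kappa=\frac{1-\hat r^2}{16},\qquad b_0=(I-\hat F)e_1,\qquad L=\kappa\,b_0^{\mathsf T}\hat F,\qquad s=1+Le_1,$$

$$B=b_0/s,\qquad A=\hat F+BL,\qquad R=\frac1{\kappa s},\qquad Q=I-\hat F^{\mathsf T}\hat F-RL^{\mathsf T}L .$$

Then $|s-1|\le1/8$ and $Q\succeq\frac12(1-\hat r^2)I$. Also $Ae_1+B=e_1$, so the equilibria are $(\theta e_1,\theta)$. Since $RL=B^{\mathsf T}\hat F$, every input deviation $v=u-\theta$ satisfies

$$z^{\mathsf T}Qz+Rv^2+|Az+Bv|^2=|z|^2+(R+|B|^2)(v+Lz)^2 .$$

With terminal cost $|z|^2$, the optimal value is therefore $|z|^2$ for every horizon, and the optimal loop is $\hat F$. Multiplying all weights by $\mu/2$ completes the construction. $\square$

*Theorem 2:* Suppose that two sets $\mathcal N_0,\mathcal N_1$ of $\nu N$ agents each are at graph distance greater than $K\ell$, for an integer $\ell\ge1$. Let an exact scheme satisfy

$$\beta_{M\ell-1}\le\sqrt\nu/4\quad\text{for some integer }1\le M\le\sqrt{\nu\chi}/8. \tag{21}$$

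Then there are a team in $\mathcal A(\mu,\Lambda)$ of unconstrained, time-varying, two-state agents with costs of the form (7), and an initial state, such that

$$\limsup_{t\to\infty}\ \max_{i,j}|y^i_t-y^j_t|^{1/t}>1 .$$

*Proof:* Use Lemma 2 with $\delta=1/\chi\le\nu/(64M^2)$ and with each $F^i_t$ equal to $r$ times a rotation. We construct a closed-loop run one step at a time. The scheme is deterministic, so the team with the resulting matrices $F^i_t$ reproduces this run.

Define an agent's *reserve* $E=b^2+(1-\delta)a^2$, and the *gain* of its move at time $t$,

$$\Gamma_t=\theta_t(a_{t+1}-a_t)-\delta(a_{t+1}-a_t)^2 .$$

Given a desired $a_{t+1}$, identity (20) determines $E_{t+1}$, and

$$E_{t+1}\ge r^2E_t+2(1-\delta)\Gamma_t-(1-r^2)(\theta_t-a_t)^2. \tag{22}$$

A rotation that realizes the move exists whenever $E_{t+1}\ge(1-\delta)a_{t+1}^2$. We design a cycle in which every agent has a positive gain, and check the reserves afterwards.

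*Step 1: Slow moves.* A cycle starts and ends at $a=0$ and has a scale $\eta>0$. We measure $a,\theta$ and drifts in units of $\eta$, and gains and reserves in units of $\eta^2$. Suppose that the drifts of all earlier cycles sum to at most a constant $C_2$. The cycle begins with a pause of $n$ samples. Below, $o(1)$ refers to $n\to\infty$, uniformly over all such histories.

A *slow move* traverses a segment in $n$ equal steps, each preceded by a pause of $n$ samples. By (6), $\theta^i=\bar a+o(1)$ at each step. Agent $i$ therefore gains

$$\int\bar a\,da^i+o(1). \tag{23}$$

*Step 2: A reference run.* At the end of the initial pause, at time $t_0$, move all agents to $a^i=1$. Consider the run in which they stay there. Let $t_m=t_0+m\ell$, and let $p_m$ be the mean of $\theta^i_{t_m}$ over $\mathcal N_m$, with the index of $\mathcal N_m$ taken modulo 2. By (6) and (21), $p_0=o(1)$ and $p_M\ge\frac34-o(1)$. For large $n$ there is consequently an $m<M$ with

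$$p_{m+1}-p_m\ge\frac1{2M}.$$

*Step 3: Using the delay.* Put $\lambda=8M/\nu$. The actual run follows the reference run, with two additional moves. At time $t_m$ the agents of $\mathcal N_m$ lower $a^i$ by $\lambda$. At time $t_{m+1}$ the agents of $\mathcal N_{m+1}$ raise $a^i$ by $\lambda$.

The first move appears in the costs at time $t_m+1$. By induction on the rounds, up to time $t_{m+1}$ it affects states, messages and targets only within $K\ell$ hops of $\mathcal N_m$. The targets of $\mathcal N_{m+1}$ at that time are thus those of the reference run. Including the move at $t_0$, the mean gain over all agents is at least

$$\nu\lambda(p_{m+1}-p_m)-\delta(1+2\nu\lambda^2)-o(1)\ge2-\tfrac1{64}-o(1).$$

If $m=0$, two moves coincide, which only lowers the quadratic term. Now $\bar a=1$. Return slowly to $a=0$ along a straight line. By (23), the mean gain of the return is $-\frac12+o(1)$. For large $n$, the mean gain so far exceeds $1.4$.

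*Step 4: Sharing the gain.* Let $k^i$ be the mean gain so far minus the gain of agent $i$, so that $\bar k=0$. Move slowly along

$$0\to\mathbf 1\to\mathbf 1+k\to k\to0 .$$

By (23), agent $i$ gains $\frac12+k^i-\frac12+0+o(1)$. For large $n$, every agent now has a total gain of at least 1 over the cycle.

*Step 5: Repetition.* Suppose $n$ is large enough that $\beta_nC_2\le1$. Then (6) bounds the targets and gains in Steps 2–3, hence $k$, and hence the targets in Step 4. So there is a constant $C_1$, depending only on $N,M,\nu,\beta_0$, that bounds all $|\theta^i_t|$, the total variation of each $a^i$, and the total drift of the cycle. It also bounds these quantities in the reference run. Partial sums of gains are at most $2C_1^2$ in absolute value.

Choose the remaining constants in the following order:

$$E_*=5C_1^2+1,\qquad\sigma=\sqrt{1+1/E_*},\qquad C_2=\frac{C_1}{\sigma-1},$$

then $n$ as required above, and finally $r$. The duration of a cycle is bounded independently of $r$ and $\eta$. If $r$ is close enough to 1, then (22) shows that a reserve starting at $E_*$ or more stays above $C_1^2$. Thus, by induction over time, every move of both runs is feasible. Since $2(1-\delta)>1$, the reserve ends at $E_*+1=\sigma^2E_*$ or more.

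We can therefore repeat the cycle at scale $\sigma\eta$, and the choice of $C_2$ preserves the hypothesis on earlier drifts. Start with $a^i_0=0$ and $b^i_0=\sqrt{E_*}\,\eta_0$, for any $\eta_0>0$. During cycle $j$, two outputs differ by $2\lambda\sigma^j\eta_0$. The cycles have bounded duration, so the claim follows. $\square$

*Corollary 1:* Let $p=1$. Under the graph hypothesis of Theorem 2,

$$\frac{\nu^{3/2}}{64}\,\ell\sqrt\chi\ \le\ \tau^*\ \le\ C\Big\lceil\frac DK\Big\rceil\sqrt\chi. \tag{24}$$

In particular, $\tau^*=\Theta(D\sqrt\chi/K)$ on paths, rings and square grids whenever $K\le cD$. On any graph with $K<D$, every scheme that satisfies (6) on the costs (7) makes some time-varying team with such costs diverge.

*Proof:* The upper bound is Theorem 1. If $\nu\chi\ge64$, take $M=\lfloor\sqrt{\nu\chi}/8\rfloor$. A stabilizing scheme violates (21), so $\tau\ge M\ell\sqrt\nu/4\ge\nu\ell\sqrt\chi/64$.

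If $\nu\chi<64$, compare the data $a_t=0$ with the data equal to the indicator of $\mathcal N_0$ for all $t\ge0$. For the first, (6) forces $\theta_t=0$. The agents of $\mathcal N_1$ cannot distinguish the two while $t<\ell$, so (6) gives $\beta_{\ell-1}\ge\nu$. Hence $\tau\ge\nu\ell$, which implies (24).

The listed graphs contain two sets of at least $cN$ agents each, at distance at least $cD$. For the last claim, take two agents at distance $D$, with $\ell=1$ and $\nu=1/N$. Choose $M$, and then $\chi$, large enough for (21). $\square$

### C. Linear Negotiations and Time-Invariant Agents

Call a scheme *linear* if on the costs (7) it produces $\theta_t=\sum_{k=0}^tG_ka_{t-k}$, with absolutely summable real $N\times N$ matrices $G_k$. Put $G(w)=\sum_kG_kw^k$.

A *standard team* consists of time-invariant, controllable, unconstrained two-state agents. They use a terminal equality constraint, as in [1], and have costs of the form (7). The scheme *destabilizes* the team if $\limsup_t|x_t|^{1/t}>1$ for some initial state.

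We repeatedly use Hurwitz's theorem: a zero of a nonzero analytic function, of one or several variables, persists under small perturbations of the function.

*Proposition 1:* Let $0\le\delta<1$ and $\Phi(w)=(1-w)\big((1-\delta)G(w)+\delta I\big)$. Suppose that

$$\det(Z+\Phi(w))=0 \tag{25}$$

for some $|w|\le1$ and $Z=\mathbf{diag}(z_i)$ with all $\operatorname{Re}z_i>0$. Then the scheme destabilizes a standard team. If $\delta>0$, the team can be chosen in $\mathcal A(\mu,\mu/\delta)$.

*Proof:* For large $s$, $\det(sZ+\Phi(w))$ has no zero in the closed unit disc. By the argument principle, it must have a zero on the unit circle for some $s\ge1$. Perturbing $w$ and $Z$, we may assume $|w|=1$ and $w\ne\pm1$.

For agent $i$, put $\psi=-z_i/(1-w)$ and define vectors in $\mathbb C^2$ by

$$u=(1-\psi,\ b),\qquad v=(w^{-1}-\psi,\ w^{-1}b).$$

Then $|u|^2-|v|^2=2\operatorname{Re}z_i$. Since $w^2\ne1$, we can choose $b\in\mathbb C$ with $u^{\mathsf T}u=v^{\mathsf T}v$. For all $\zeta\in\mathbb C$ we then have

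$$|\operatorname{Re}(\zeta u)|^2-|\operatorname{Re}(\zeta v)|^2=|\zeta|^2\operatorname{Re}z_i .$$

So the real and imaginary parts of $u$ are independent, and the real matrix $F^i$ defined by $F^iu=v$ has norm less than one. Now move $w$ slightly into the disc, adjust $Z$ to preserve (25), and keep $b$ fixed. The matrices $F^i$ defined by the same equations remain strict contractions.

Let $\hat a\ne0$ be a null vector in (25). The signals $x^i_t=\hat a^i(1,b)w^{-t}$ and $\theta_t=G(w)\hat a\,w^{-t}$ solve (19). Let $h$ be the diagonal matrix of the agents' transfer functions from $\theta^i$ to $a^i$, in the delay variable. Then $\det(I-hG)$ vanishes at $w$, and it equals 1 at the origin.

This zero persists under small changes of the agents. So does (A2) when $\delta>0$, because (20) makes it a strict inequality between quadratic forms. Perturb each $\hat F$ in Lemma 2 so that $e_1$ is not an eigenvector, which makes $(A,B)$ controllable. Then replace the terminal cost by a terminal equality constraint with a long horizon. The value function and feedback gain converge to the infinite-horizon ones, which are those of Lemma 2. Finally, rescale the weights so that the curvature in $\theta$ is exactly $\mu$, and let $a^i$ denote the minimizer of the new cost.

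For this standard team, some column $i$ of $(I-hG)^{-1}$ has a pole in the open disc. Give agent $i$ an initial state whose free response has a nonzero transform at that pole, and start the others at zero. The generating function of $a_t$ then has radius of convergence less than one. $\square$

*Theorem 3:* Consider an exact linear scheme.

(a) If $K\ell<D$ for an integer $\ell\ge1$, $\chi\ge32N$ and $\tau<\ell\sqrt\chi/(7N^{3/2})$, then it destabilizes a standard team in $\mathcal A(\mu,\Lambda)$.

(b) Let $K$ be arbitrary, and suppose that each $G_k$ is symmetric and has $\mathbf 1$ as an eigenvector. Then either $\theta^1_t=\dots=\theta^N_t$ for all costs (7) and all $t$, or the scheme destabilizes a standard team, whose $\chi$ may depend on the scheme.

*Proof:* Take $\delta=1/\chi$ in (a) and $\delta=0$ in (b), and suppose that (25) has no solution. Letting some $z_i\to\infty$ and applying Hurwitz's theorem shows that the same holds for every principal submatrix of $\Phi$.

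Exactness gives $G(1)=\mathbf 1\mathbf 1^{\mathsf T}/N$. Each $\Phi_{ii}$ is thus nonconstant with nonnegative real part, so its real part is positive in the open disc. For $i\ne j$, put

$$\varrho=\frac{\Phi_{ij}\Phi_{ji}}{\Phi_{ii}\Phi_{jj}},\qquad\phi=\Phi_{ii}(1-\varrho).$$

Letting $z_j\to0$ in the $2\times2$ condition shows that $\operatorname{Re}\phi\ge0$. With $p_0=(1-\delta)/N$,

$$\lim_{w\uparrow1}\frac{\phi(w)}{1-w}=p_0+\delta-\frac{p_0^2}{p_0+\delta}\le2\delta .$$

By Harnack's inequality, $\phi(w)(1+w)/(1-w)$ is nondecreasing on $[0,1)$. Hence

$$0\le\phi(w)\le4\delta(1-w),\qquad0\le w<1. \tag{26}$$

(a) Choose $i,j$ at distance $D$. Then $\varrho$ vanishes to order at least $2\ell$ at the origin. The choice $(z_i,z_j)=s(\Phi_{ii},\Phi_{jj})$ with $s>0$ shows that $\varrho$ omits $(1,\infty)$. By the open mapping theorem it also omits 1. So $(1-\sqrt{1-\varrho})/(1+\sqrt{1-\varrho})$ maps the disc into itself, and Schwarz's lemma bounds it by $|w|^{2\ell}$. At $w=e^{-y}$ with $y>0$, this gives $1-\varrho\ge\tanh^2(\ell y)$.

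Applying (6) to a unit step at agent $i$ gives $|\theta^i_k-1/N|\le\beta_k$, so $G_{ii}(w)\ge1/N-(1-w)\tau$. Take $y=1/(2Nτ)$, noting that $\tau>0$ because $K<D$. Then $\Phi_{ii}(w)\ge(1-w)/(2N)$, and (26) yields

$$\tanh^2\frac{\ell}{2N\tau}\le\frac{8N}\chi\le\frac14 .$$

Since $\operatorname{artanh}x\le1.1x$ on $[0,\frac12]$, this contradicts the assumed bound on $\tau$.

(b) For $w\in[0,1)$, the symmetric matrix $G(w)$ has no negative eigenvalue, since such an eigenvalue would solve (25). By (26), its principal $2\times2$ minors vanish, so its rank is at most one. Near $w=1$, the vector $\mathbf 1$ is an eigenvector with nonzero eigenvalue. Thus $G(w)$ is a multiple of $\mathbf 1\mathbf 1^{\mathsf T}$ there, and by analyticity so is every $G_k$. $\square$

*Remark 3:* The symmetry hypothesis in (b) holds when the $G_k$ are polynomials in the graph Laplacian. This is the case for the usual warm-started ADMM, dual decomposition and gradient tracking iterations, with uniform parameters on a regular graph. Sufficient conditions such as [4]–[6] fix the plant before choosing the number of iterations. Part (b) shows that for optimal consensus the order cannot be reversed, unless the iterations reach exact agreement.

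## V. Example of Cyclic Incremental Negotiation

Consider three agents and the incremental method used in [1], [2], with $\Theta=\mathbb R$ and a fixed number of cycles per sample. The simulation in [1] also uses a fixed limit on the cycles. On the costs (7), cycle $k$ performs

$$\vartheta^i=(1-\kappa_k)\vartheta^{i-1}+\kappa_ka^i_t,\qquad i=1,2,3,$$

where $\kappa_k\in(0,1)$ is $\mu$ times the stepsize. The stepsize sequence restarts in every sample. Each cycle starts from the preceding $\vartheta^3$, also across samples, and each agent implements its last subiterate. This scheme is linear, although it is not exact.

*Proposition 2:* For every number of cycles, every such stepsize sequence and every $\chi>1$, the scheme destabilizes a standard team in $\mathcal A(\mu,\mu\chi)$.

*Proof:* For constant data in steady state, the last cycle starts from $\sum_jc_ja^j$ with all $c_j>0$. Let $\kappa$ be the last normalized stepsize and $\rho=1-\kappa$. Then

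$$G(1)_{ij}=\rho^i\big(c_j+\kappa\rho^{-j}\,\mathbb 1_{j\le i}\big).$$

Put $\delta=1/\chi$ and $P=(1-\delta)G(1)+\delta I$. The entries of $P$ are positive. Its cyclic products $\pi_+=P_{12}P_{23}P_{31}$ and $\pi_-=P_{13}P_{32}P_{21}$ differ, since $\pi_-/\pi_+=1+\kappa/(c_2\rho^2)$.

The symmetric $3\times3$ matrix with off-diagonal entries $\sqrt{P_{ij}P_{ji}}$ can be given a diagonal that makes it of rank one, with trace $s>0$. Choose a real diagonal matrix $D_0$ so that $P+D_0$ has that diagonal. The characteristic polynomial of $P+D_0$ is

$$\lambda^3-s\lambda^2-(\sqrt{\pi_+}-\sqrt{\pi_-})^2 .$$

It has only one real root, which is simple, so it has a root $\lambda$ with $\operatorname{Im}\lambda>0$. The diagonal entries of $Z=\mathrm i(D_0-\lambda I)$ have positive real parts, and $\det(Z+\mathrm iP)=0$. Since $\Phi(e^{-\mathrm iy})/y\to\mathrm iP$ as $y\downarrow0$, Hurwitz's theorem gives a solution of (25). Proposition 1 applies. $\square$

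Constraint sets that contain the equilibrium in their interior are inactive near it, so adding them leaves the equilibrium unstable. The growing iteration count and the improvement test of [1, Algorithm 1] therefore cannot both be dropped in favor of a plant-independent number of cycles.

## VI. Conclusions

We have determined how quickly an exact negotiation can follow the optimal consensus point while stabilizing all teams with a given dynamic condition number. On paths, rings and square grids with $K\le cD$, stability increases the necessary lag by the factor $\sqrt\chi$. Delayed momentum with a local gradient correction attains this order.

The lower bound for general schemes uses time-varying agents. For time-invariant agents it is proved only for linear schemes, with a loss of $N^{3/2}$. It does not cover randomized schemes, schemes that give up exactness, or schemes that forecast their own costs from a model. The optimal lag on graphs without two large distant sets of agents remains open.
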